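\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\X{\mathbf X}
\newcommand\x{\mathbf x}
\newcommand\bR{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\p{{\mathbb P}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\begin{center}
\Large A real-variable proof of the Marchenko--Pastur theorem\\ without martingales
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give an elementary proof of the almost sure Marchenko--Pastur theorem for real $p\times n$ matrices, $p/n\to c\in(0,\infty)$, with i.i.d.\ columns that satisfy Yaskov's weak law of large numbers for quadratic forms. The proof consists of a deterministic inequality for a real resolvent and one expectation of this inequality, taken with an exponential weight.
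\end{abstract}

\section{Introduction}
For each $p\geqslant1$, fix a random vector $\x_p$ in $\bR^p$, and use $n$ independent copies of it as the columns of a matrix $\X_{pn}$. Matrices of different sizes may be coupled in any way on a common probability space. We consider the empirical spectral distribution
\[\mu_{pn}=\frac1p\sum_{i=1}^p\delta_{\lambda_i},\]
where $\lambda_1,\ldots,\lambda_p$ are the eigenvalues of $n^{-1}\X_{pn}\X_{pn}^\top$. For $c>0$, put $a=(1-\sqrt c)^2$, $b=(1+\sqrt c)^2$, and
\[\mu_c(dx)=(1-1/c)^+\delta_0(dx)+\frac{\sqrt{(b-x)(x-a)}}{2\pi cx}\,I(a\leqslant x\leqslant b)\,dx.\]
The theorem that goes back to Marchenko and Pastur \cite{MP} gives conditions on $\x_p$ under which
\begin{equation}\label{mp}
\mu_{pn}\to\mu_c\quad\text{weakly, with probability one,}
\end{equation}
when $n\to\infty$ and $p=p(n)$ satisfies $p/n\to c$.

Independent standardized entries obeying the Lindeberg condition are treated in \cite[Theorem 3.10]{BS}. In the work of Bai and Zhou \cite{BZ}, Pajor and Pastur \cite{PP}, and Pastur and Shcherbina \cite{PS}, a variance bound for quadratic forms of $\x_p$ takes the place of independence. Yaskov \cite{Y1} unified these cases by showing that a weak law of large numbers for quadratic forms is enough.

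His proof is the simplest earlier one known to us. It quotes a martingale argument to show that the Stieltjes transform of $\mu_{pn}$ is almost surely close to its mean. It then derives an approximate equation for the mean, using a five-part lemma on complex resolvents. Finally, it passes to subsequences and selects a root of the limiting equation. More general results are proved in \cite{Y2}, by comparison with Gaussian matrices and the same martingale argument, and by Xie \cite[Theorem 2.5]{X}, by complex resolvents, compactness, and McDiarmid's inequality.

This note proves Yaskov's theorem without passing through the mean of the transform. On the negative real axis the limiting equation is monotone, so the distance $\Delta$ between the transform and its intended limit is at most an average of $n$ errors, one for each column. We multiply this inequality by $e^{n\Delta}$ and take expectations. Deleting a column changes the weight by a factor of at most $e$, so each error remains small on average. An exponential tail bound for $\Delta$ follows at once. Thus the martingale argument, the complex estimates, the subsequences, and the choice of a root are all unnecessary, and no concentration inequality is quoted.

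The algebra that we use, a trace identity and the Sherman--Morrison formula, is standard and is the same as in \cite{Y1}. Its version on the negative axis appears, for example, in the proof of a necessary condition in \cite[Lemma 3.2]{Y2}. Comparing $\E Ze^{\theta Z}$ with $\E e^{\theta Z}$ one coordinate at a time is a familiar idea from the entropy method \cite{BLM} and from Chatterjee's form of Stein's method \cite{C}, where it is applied to the mean-field equation of the Curie--Weiss model. Our contribution is to apply a crude form of this idea directly to the resolvent inequality.

\section{Main results}
We work under the hypothesis of \cite{Y1}, in which $\|\cdot\|$ is the spectral norm.

\medskip\noindent
(A) Whenever $A_p$ are nonrandom complex $p\times p$ matrices with $\sup_p\|A_p\|<\infty$, the variables $(\x_p^\top A_p\x_p-\tr A_p)/p$ tend to zero in probability as $p\to\infty$.

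\begin{theorem}[Yaskov \cite{Y1}]\label{t}
Assume $(A)$, and let $p=p(n)$ satisfy $p/n\to c\in(0,\infty)$. Then \eqref{mp} holds.
\end{theorem}

Independence of the columns enters our proof in a single estimate, which yields an extension. For a probability measure $\nu$ on $\bR^p$, set
\[\alpha(\nu)=\sup_A\int\min\Big\{1,\frac{|x^\top Ax-\tr A|}{p}\Big\}\,\nu(dx),\]
where $A$ ranges over real symmetric positive semi-definite matrices with $\|A\|\leqslant1$.

\begin{proposition}\label{p}
Let $p/n\to c\in(0,\infty)$, and allow the columns of $\X_{pn}$ to have any joint law. Suppose there are constants $\alpha_n\to0$ such that, for every $k\leqslant n$, the conditional law $\nu_{nk}$ of the $k$th column given all the other columns satisfies $\alpha(\nu_{nk})\leqslant\alpha_n$ a.s. Then \eqref{mp} holds.
\end{proposition}

\noindent{\bf Remark.} Neither result requires any moments. For independent entries with mean zero and variance one, (A) amounts to the Lindeberg condition \cite[Proposition 2.1]{Y1}. We will not need this fact.

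\section{Proofs}
\begin{proof}[\bf Proof of Theorem \ref{t}]
For a probability measure $\mu$ on $[0,\infty)$, $t>0$, and $u\geqslant0$, write
\[m_\mu(t)=\int\frac{\mu(d\lambda)}{\lambda+t},\qquad g(u)=\frac u{1+u}.\]
Like other resolvent proofs, ours starts from two classical facts about the transform.

\begin{lemma}\label{l}
$(1)$ For $t>0$, the number $s=c\,m_{\mu_c}(t)$ satisfies $g(s)+ts=c$.

\noindent$(2)$ If $\rho_n,\rho$ are probability measures on $[0,\infty)$ and $m_{\rho_n}(t)\to m_\rho(t)$ for all rational $t>0$, then $\rho_n\to\rho$ weakly.
\end{lemma}

We verify both for completeness. For (1), use $t/(x(x+t))=1/x-1/(x+t)$ and the elementary integral
\[\frac1\pi\int_a^b\frac{\sqrt{(b-x)(x-a)}}{x+u}\,dx=\frac{a+b}2+u-\sqrt{(a+u)(b+u)},\qquad u\geqslant0.\]
They give $2ts=c-1-t+\sqrt{(1-c+t)^2+4ct}$. Hence $ts^2+(1-c+t)s=c$, which is (1). For (2), let $V$ be the closed linear span in $C_0[0,\infty)$ of the functions $f_t(\lambda)=1/(\lambda+t)$ with rational $t>0$. It contains $f_tf_u=(f_t-f_u)/(u-t)$ for rational $u\neq t$ and, letting $u\to t$, also $f_t^2$. So $V$ is an algebra, and $V=C_0[0,\infty)$ by the Stone--Weierstrass theorem. Thus $\rho_n\to\rho$ vaguely, and hence weakly, since $\rho$ has mass one.

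\medskip
{\it Step 1: a deterministic inequality.} Fix $t>0$ and put $s=c\,m_{\mu_c}(t)$. Denote the columns of $\X_{pn}$ by $x_1,\ldots,x_n$, and let
\[R=\Big(\sum_{j=1}^nx_jx_j^\top+ntI_p\Big)^{-1},\qquad R_k=\Big(\sum_{j\neq k}x_jx_j^\top+ntI_p\Big)^{-1}.\]
These matrices are positive definite, with norm at most $1/(nt)$. Set
\[S=\tr R=\frac pn\,m_{\mu_{pn}}(t),\qquad S_k=\tr R_k,\qquad q_k=x_k^\top R_kx_k,\qquad \Delta=t|S-s|.\]
By Lemma \ref{l}(2) and the countability of the rationals, it suffices to show that $\Delta\to0$ a.s.

The Sherman--Morrison formula $R=R_k-R_kx_kx_k^\top R_k/(1+q_k)$ gives
\begin{equation}\label{sm}
x_k^\top Rx_k=g(q_k),\qquad 0\leqslant S_k-S=\frac{x_k^\top R_k^2x_k}{1+q_k}\leqslant\frac1{nt}.
\end{equation}
Taking the trace of $R^{-1}R=I_p$, we therefore get $\sum_kg(q_k)+ntS=p$. Together with Lemma \ref{l}(1), this yields
\[t(S-s)+\big(g(S)-g(s)\big)=\frac1n\sum_{k=1}^n\big(g(S)-g(q_k)\big)+\frac pn-c.\]
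The two terms on the left have the same sign, because $g$ is increasing. On the right, use \eqref{sm} and the bound $|g(u)-g(v)|\leqslant\min\{1,|u-v|\}$ for $u,v\geqslant0$. The result is
\begin{equation}\label{det}
\Delta\leqslant\frac1n\sum_{k=1}^n\xi_k,\qquad\text{where}\quad\xi_k=\min\{1,|q_k-S_k|\}+\frac1{nt}+\Big|\frac pn-c\Big|.
\end{equation}

{\it Step 2: a weighted expectation.} Let $\nu_p$ be the law of $\x_p$. Applying (A) to matrices that attain at least half of the supremum defining $\alpha(\nu_p)$, we see by bounded convergence that $\alpha_n:=\alpha(\nu_{p(n)})\to0$. The matrix $ntR_k$ is admissible in this supremum and is a function of the columns other than $x_k$. So, by independence,
\begin{equation}\label{cond}
\E(\xi_k\mid x_j,\,j\neq k)\leqslant\eta_n:=\max\Big\{1,\frac p{nt}\Big\}\alpha_n+\frac1{nt}+\Big|\frac pn-c\Big|,
\end{equation}
and $\eta_n\to0$.

The variable $\Delta_k=t|S_k-s|$ is also a function of the other columns, and $|n\Delta-n\Delta_k|\leqslant1$ by \eqref{sm}. For fixed $n$, the variables $\Delta,\Delta_k,\xi_k$ are bounded and nonnegative. Hence \eqref{cond} gives
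\[\E\,\xi_ke^{n\Delta}\leqslant e\,\E\,\xi_ke^{n\Delta_k}\leqslant e\,\eta_n\E e^{n\Delta_k}\leqslant e^2\eta_n\E e^{n\Delta}.\]
Averaging over $k$ and using \eqref{det}, we obtain $\E\,\Delta e^{n\Delta}\leqslant e^2\eta_n\E e^{n\Delta}$. In other words, $Y=n(\Delta-e^2\eta_n)$ satisfies $\E\,Ye^Y\leqslant0$. Since $(1-y)e^y\leqslant1$ for all real $y$, it follows that $\E e^Y\leqslant1$. By Markov's inequality,
\[\p(\Delta>e^2\eta_n+\varepsilon)\leqslant e^{-n\varepsilon}\quad\text{for all }\varepsilon>0.\]
The Borel--Cantelli lemma now shows that $\Delta\to0$ a.s.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p}]
The law of the columns was used above only to obtain \eqref{cond}. Given the columns other than $x_k$, the matrix $ntR_k$ is fixed and $x_k$ has law $\nu_{nk}$. Thus \eqref{cond} follows from $\alpha(\nu_{nk})\leqslant\alpha_n$, and the rest of the proof is unchanged.
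\end{proof}

\end{document}
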